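\documentclass[11pt,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eh}{\hat{\mathbf e}}
\newcommand{\pp}{\mathbf p}
\newcommand{\rr}{\mathbf r}
\newcommand{\intr}{\operatorname{int}}

\begin{document}
\begin{frontmatter}

\title{What synchronized voltages can hide: approximate universality in strongly coupled directed networks of memristive neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study networks of the 5D memristive Hindmarsh--Rose neurons of Babaeian and Yamakou, at their default memory strength $m=1/2$, and ask what the synchronization error can still do once strong coupling has made the voltages nearly equal. We assume that the isolated neuron has a hyperbolic attracting periodic orbit that does not saturate its memristor, and that two explicit averages along this orbit satisfy $\kappa_1<0$ and $\kappa_2\neq0$. Near the orbit, as the coupling strength $g$ grows, the memristor errors obey a closed nonlinear equation on the time scale $g^2$, governed by the inverse square of the graph Laplacian. On connected undirected graphs, complete synchronization is then locally stable. On directed graphs the equation is universal. For every smooth flow with a trapping region and every accuracy, one unweighted, strongly connected graph works for all large $g$: on an open set of initial states the voltages agree to $O(1/g)$ forever, while a quadratic readout of the memristor errors traces a pseudo-orbit of the prescribed flow. In particular, chaos and multistability can survive arbitrarily strong coupling. We verify the assumptions on an open set of the remaining parameters, including points that differ from the standard values only in $d$ and $I$. We do not verify them at the standard values themselves.
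\end{abstract}

\begin{keyword}
memristive neurons \sep practical synchronization \sep strong coupling \sep directed networks \sep averaging \sep universality \sep chaos
\end{keyword}
\end{frontmatter}

\section{Introduction}\label{sec:intro}

Electrical coupling pulls the membrane potentials of neurons toward each other. It acts only indirectly on their other variables, so whether nearly equal voltages lead to equal states depends on the internal dynamics of the cell. Locally, the question is decided by transverse Lyapunov exponents~\cite{PC}. Globally, the standard answer is that of Pogromsky and Nijmeijer~\cite{PN}: symmetrically coupled semi-passive units synchronize at strong coupling if their internal variables, driven by a common voltage, forget their initial values. This covers the classical neuron models~\cite{STN}, including that of Hindmarsh and Rose (HR)~\cite{HR}. Strong coupling also synchronizes HR networks whose memristors have a linear leak~\cite{You}.

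A non-volatile memristor is designed not to forget. Babaeian and Yamakou~\cite{BY} studied two coupled 5D HR neurons equipped with the switchable memristor of Zhang and Li~\cite{ZL}. For the linearized error system they gave sufficient conditions for asymptotic stability when the switching is dissipative, and for practical stability when it is not. In the second case the error ends up in a ball. Mustafi\'c and Yamakou~\cite{MY} found a similar alternative for a controlled drive--response pair, with a Lyapunov function that decreases outside a ball. These estimates do not describe the motion inside the ball.

We ask what this motion can be. We take the default memory strength $m=1/2$ of~\cite{BY} and let the coupling strength $g$ be arbitrarily large. One might expect very little to happen. The voltages nearly coincide, and at $m=1/2$ two memristors driven by the same voltage never move apart. In the usual strong-coupling limit of a network~\cite{PL,LS}, the differences between unsaturated memristors are simply constant.

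We show that on a longer time scale these differences can approximate any dynamics. All our results are local. They concern a neuron with a hyperbolic attracting periodic orbit that does not saturate the memristor. We derive a closed \emph{memory equation} for the memristor errors near this orbit (Theorem~\ref{thm:memory}). Under two conditions on its coefficients, the synchronous orbit is stable for large $g$ on every connected undirected graph, and unstable on every directed ring of five or more neurons (Theorem~\ref{thm:sector}). Under the same conditions, our main result (Theorem~\ref{thm:main}) states that any smooth flow with a trapping region is emulated, to any accuracy, by the memristors of a suitable directed network. The neurons are identical, all links have the same conductance, and neither the graph nor the readout depends on $g$. Raising $g$ brings the voltages closer and slows the emulation, but does not destroy it.

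That diffusion can create dynamics goes back to Smale~\cite{Smale}, and in~\cite{PGN} it is traced to unstable internal dynamics. The closest result to ours that we know is due to Nijholt, Pereira, Queiroz and Turaev~\cite{NPQT}. They choose a coupling matrix that brings a network of resting units to a degenerate bifurcation. They obtain chaos and, for suitable graphs, arbitrary Taylor coefficients on the center manifold. Here the unit is a prescribed oscillating neuron, the coupling acts on the voltage alone, the internal dynamics has no expanding direction, and the coupling strength is not tuned to a bifurcation value.

Several ideas in the proofs are borrowed. Writing a memristive current as the derivative of a charge is the basis of the flux--charge method~\cite{CF}. Realizing prescribed vector fields through successive reductions follows the work of Pol\'a\v cik, Dancer and Vakulenko~\cite{DP,Vak}. We also use Korzukhin's reduction of polynomial systems to quadratic ones~\cite{Kor}, amplitude equations~\cite{Kur}, and averaging~\cite{SVM}.

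Section~\ref{sec:model} presents the neuron and shows that our hypothesis can be met. Section~\ref{sec:sync} derives the memory equation and the stability criterion. Section~\ref{sec:univ} proves universality, and Section~\ref{sec:concl} collects the conclusions and their limitations.

\section{Mathematical model and dynamics}\label{sec:model}

The neuron of~\cite{BY} has the state $\mathbf X=(x,y,z,u,\phi)$ and obeys
\begin{equation}\label{neuron}
\left\{
\begin{aligned}
\dot x&=y-ax^3+bx^2+W(u)x+\rho\phi x+I,\\
\dot y&=c-dx^2-y,\\
\dot z&=r[s(x+x_r)-z],\\
\dot u&=-u+m(|u+1|-|u-1|)+x,\\
\dot\phi&=x-q\phi,
\end{aligned}
\right.
\qquad W(u)=k(h+fu^2).
\end{equation}
Here $x$ is the voltage, $y$ and $z$ describe recovery and adaptation, $u$ is the memristor state, and $\phi$ is the magnetic flux. The standard values in~\cite{BY} are
\begin{equation}\label{standard}
\begin{gathered}
a=1,\quad b=3,\quad c=1,\quad d=5,\quad f=0.2,\quad h=0.3,\quad k=0.87,\quad m=0.5,\\
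q=0.005,\quad r=0.006,\quad s=5.2,\quad x_r=-1.56,\quad \rho=0.7,\quad I=0.8.
\end{gathered}
\end{equation}
Throughout the paper, $m=1/2$ and $q,r>0$. In the unsaturated range $|u|<1$ we then have $\dot u=x$.

\begin{definition}[Unsaturated rhythm]
An \emph{unsaturated rhythm} is a hyperbolic attracting periodic orbit $\Gamma$ of Eq.~\eqref{neuron} contained in $\{|u|<1\}$.
\end{definition}

Let $\mathbf F_v$ be the vector field of Eq.~\eqref{neuron} with $h$ replaced by $h+fv$. For small $v$, an unsaturated rhythm continues to a rhythm $\Gamma_v$ of $\mathbf F_v$. Along a trajectory we set, for $j=1,2$,
\begin{equation}\label{densities}
\begin{gathered}
p_1=2kf\,ux,\qquad p_2=kf\,x,\qquad \dot\psi_j=p_j-q\psi_j,\\
K_j=2\rho q\,\phi\,\psi_j-\big(3ax^2+2(d-b)x\big)p_j .
\end{gathered}
\end{equation}
Let $\kappa_j(v)$ be the time average of $K_j$ over $\Gamma_v$, taken with the periodic solution $\psi_j$. It is smooth in $v$, and we write $\kappa_j=\kappa_j(0)$. Our hypothesis is:
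\begin{quote}
\textbf{(H)} The neuron has an unsaturated rhythm with $\kappa_1<0$ and $\kappa_2\ne0$.
\end{quote}
This is an open condition on the parameters other than $m$.

\begin{theorem}[Existence of unsaturated rhythms]\label{thm:exist}
Keep the values in Eq.~\eqref{standard} except for $d$ and $I$. There is $x_0\in(0,5/7)$ such that {\rm(H)} holds for $d=\omega^2/x_0$ and $I=\omega^2x_0-1$ whenever $\omega$ is large enough.
\end{theorem}

\begin{proof}
The variable $z$ does not feed back and only adds a stable multiplier, so we omit it. Put $x=x_0X$, $y+I=\omega x_0Y$ and $\mu=W(u)+\rho\phi$. In the time $\tau=\omega t$ and for $|u|<1$,
\begin{equation}\label{scaled}
\begin{aligned}
X'&=Y+\omega^{-1}(\mu X+3x_0X^2-x_0^2X^3),& u'&=\omega^{-1}x_0X,\\
Y'&=1-X^2-\omega^{-1}Y,& \phi'&=\omega^{-1}(x_0X-q\phi).
\end{aligned}
\end{equation}
At $\omega=\infty$ this is the Hamiltonian system familiar from the Bogdanov--Takens bifurcation~\cite{GH}. Its energy is $\mathcal E=Y^2/2+X^3/3-X$, and it has closed orbits for $|\mathcal E|<2/3$. On these orbits define
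\[
T=\oint d\tau,\qquad M=\oint X\,d\tau,\qquad J_j=\oint X^jY^2\,d\tau=\oint X^jY\,dX .
\]
Then $\partial_{\mathcal E}J_0=T$ and $\partial_{\mathcal E}J_1=M$. Also $J_2=J_0$, because $\oint Y^2Y'\,d\tau=0$. The identities $\oint(X^jY)'\,d\tau=0$ for $j=0,1,2$ show that the integrals of $X^2$, $X^3$, $X^4$ are $T$, $J_0+M$, $2J_1+T$. Integrating $\mathcal E$ and $X\mathcal E$ over the orbit therefore gives
\begin{equation}\label{PF}
5J_0=6\mathcal ET+4M,\qquad 7J_1=4T+6\mathcal EM .
\end{equation}
The mean $M/T$ tends to $1$ at the center and to $-1$ at the saddle loop, so $M$ has a zero $\mathcal E_*$. At this energy, Eq.~\eqref{PF} and its derivative yield
\[
\mathcal E_*>0,\qquad \frac{J_1}{J_0}=\frac{10}{21\mathcal E_*}>\frac57,\qquad
\partial_{\mathcal E}M=-\frac{T}{4-9\mathcal E_*^2}<0 .
\]

In the variables $(\mathcal E,u,\phi)$, the return map of Eq.~\eqref{scaled} is $\mathrm{id}+\omega^{-1}\mathcal A+O(\omega^{-2})$ in $C^1$, where
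\[
\mathcal A=\big((\mu-1-3x_0^2)J_0+6x_0J_1,\ \ x_0M,\ \ x_0M-q\phi T\big).
\]
The first component follows from $X^2-1=-Y'$ and an integration by parts. The point $(\mathcal E_*,1/2,0)$ is a zero of $\mathcal A$ provided that
\[
1+3x_0^2-6x_0J_1/J_0=W(1/2)=0.3045 .
\]
The left side equals $1$ at $x_0=0$ and is negative at $x_0=5/7$. We fix a solution between these values.

Put $\alpha=6x_0TJ_1/J_0>0$ and $\gamma=-x_0J_0\,\partial_{\mathcal E}M>0$. Since $W'(1/2)=kf$, the characteristic polynomial of $D\mathcal A$ at the zero is
\[
\lambda^3+(\alpha+qT)\lambda^2+\big(\alpha qT+\gamma(kf+\rho)\big)\lambda+\gamma kf\,qT .
\]
All coefficients are positive, and the product of the two middle ones exceeds the last. Hence $D\mathcal A$ is Hurwitz. By the implicit function theorem, for large $\omega$ there is a hyperbolic attracting periodic orbit on which $u=1/2+O(\omega^{-1})$.

On this orbit $x,\phi,\psi_j$ are bounded uniformly in $\omega$, both $p_j$ equal $kfx+O(\omega^{-1})$, and the mean of $x^2$ tends to $x_0^2$. The term containing $d$ dominates $K_j$, so $\kappa_j=-2kfx_0\omega^2(1+o(1))<0$ for $j=1,2$.
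\end{proof}

\section{Synchronization and its memory equation: A dynamical systems approach}\label{sec:sync}

\subsection{The nonlinear error system at strong coupling}

We take $N\ge2$ copies of Eq.~\eqref{neuron} and add to the voltage equation of neuron $i$ the current
\begin{equation}\label{coupling}
g\sum_{j\ne i}\xi_{ij}(x_j-x_i)=-g\sum_jL_{ij}x_j,\qquad \xi_{ij}\ge0 .
\end{equation}
The system of~\cite{BY} is the case $N=2$, $\xi_{12}=\xi_{21}=1$. The graph has a link $j\to i$ when $\xi_{ij}>0$. It is \emph{unweighted} if all $\xi_{ij}\in\{0,1\}$, and \emph{rooted} if some vertex has a directed path to every other vertex.

For a rooted graph, $0$ is a simple eigenvalue of the Laplacian $L$ and the other eigenvalues have positive real parts. Let $\pi$ be the probability vector with $\pi^\top L=0$, and put
\[
E=\{w\in\R^N:\pi^\top w=0\},\qquad \Pi=\Id-\one\pi^\top,\qquad G=(L|_E)^{-1}\Pi .
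\]
From now on $\mathbf X=(x,y,z,u,\phi)=\sum_i\pi_i\mathbf X_i$ denotes the mean state. The errors $e_x=(x_i-x)_i,\dots,e_\phi=(\phi_i-\phi)_i$ belong to $E$. We single out the memristor error and magnify the others:
\[
\delta=e_u,\qquad \eh=(\hat x,\hat y,\hat z,\hat\phi)=g\,(e_x,e_y,e_z,e_\phi).
\]
Products of vectors are taken componentwise.

\begin{definition}[Memory equation]
The \emph{memory equation} of an unsaturated rhythm on a rooted graph is
\begin{equation}\label{memory}
\frac{d\delta}{d\tau}=G^2\big(\kappa_1(v)\,\delta+\kappa_2(v)\,\delta^2\big),\qquad v=\pi^\top\delta^2,\qquad \delta\in E .
\end{equation}
\end{definition}

\begin{theorem}[Reduction at strong coupling]\label{thm:memory}
Let $\Gamma$ be an unsaturated rhythm. There are a compact neighborhood $\mathcal B$ of $\Gamma$ and a number $\vartheta_0>0$ such that every rooted graph admits a norm $\|\cdot\|$ on $E^4$ with the following property.

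Given $T,\eta>0$, there is $g_0$ such that the following holds for all $g\ge g_0$ and $0<\vartheta\le\vartheta_0$. Let $\delta^*$ solve Eq.~\eqref{memory} with $|\delta^*|_\infty\le\vartheta/2$ on $[0,T]$. Let the network start with $\mathbf X(0)\in\mathcal B$, $\delta(0)=\delta^*(0)$ and $\|\eh(0)\|\le\vartheta$. Then for $0<t\le g^2T$ all $|u_i(t)|<1$, and
\[
\mathbf X(t)\in\intr\mathcal B,\qquad \|\eh(t)\|<\vartheta,\qquad
|\delta(t)-\delta^*(t/g^2)|_\infty\le\eta\vartheta .
\]
\end{theorem}

\begin{proof}
Take for $\mathcal B$ a small sublevel set of a smooth Lyapunov function of $\Gamma$. Choose $\vartheta_0\in(0,1)$ so that $|u|+\vartheta_0<1$ on $\mathcal B$. By hyperbolicity we may also require that, for $0\le v\le\vartheta_0^2$, the field $\mathbf F_v$ points strictly into $\mathcal B$ and $\Gamma_v$ attracts $\mathcal B$ uniformly in $v$. These choices do not involve the graph. We may assume $\eta<1/2$. Constants below may depend on the neuron, the graph and $T$, but not on $g$, $\vartheta$ or the initial state.

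\emph{Step 1: the error equations.}
Let $Q(u)=k(hu+fu^3/3)$ and $\mathbf Q=\Pi\,(Q(u_i))_i$. While all $|u_i|<1$, the memristive current is a derivative: $W(u_i)x_i=\frac{d}{dt}Q(u_i)$. For $\mathbf X\in\mathcal B$, $|\delta|_\infty\le\vartheta_0$ and bounded $\eh$, applying $\pi^\top$ and $\Pi$ to the network equations gives
\begin{equation}\label{errors}
\left\{
\begin{aligned}
\dot{\mathbf X}&=\mathbf F_v(\mathbf X)+O(1/g),\qquad v=\pi^\top\delta^2,\\
\dot{\hat x}&=-gL\hat x+g\dot{\mathbf Q}+\hat y+(-3ax^2+2bx+\rho\phi)\hat x+\rho x\hat\phi+O(|\eh|^2/g),\\
\dot{\hat y}&=-\hat y-2dx\hat x+O(|\eh|^2/g),\\
\dot{\hat z}&=r(s\hat x-\hat z),\qquad \dot{\hat\phi}=\hat x-q\hat\phi,\qquad \dot\delta=\hat x/g .
\end{aligned}
\right.
\end{equation}
Since $W(u+\delta_i)=W(u)+2kfu\delta_i+kf\delta_i^2$, we also have
\begin{equation}\label{charge}
\mathbf Q=O(|\delta|_\infty),\qquad \dot{\mathbf Q}=\Pi(p_1\delta+p_2\delta^2)+O(|\hat x|/g).
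\end{equation}

\emph{Step 2: a priori bounds.}
Choose an inner product on $E$ with $\langle w,Lw\rangle\ge c_0|w|^2$, where $c_0>0$, and set
\[
\|\eh\|=\max\big\{|\hat x|/R_1,\ |\hat y|/R_2,\ |\hat z|/R_2,\ |\hat\phi|/R_2\big\}.
\]
Suppose that $|\delta|_\infty\le\|\eh\|\le1$. If $\hat x$ attains the maximum, Eqs.~\eqref{errors} and~\eqref{charge} give
\[
\tfrac{d}{dt}|\hat x|\le\big(-gc_0R_1+gC_0+C_1\big)\|\eh\|,
\]
where $C_0$ does not depend on $R_1,R_2$. We take $R_1=(C_0+1)/c_0$. Let $2\gamma=\min\{1,r,q\}$. If another component attains the maximum, the derivative of its length is at most $(-2\gamma R_2+C_2R_1+O(1/g))\|\eh\|$, where $C_2$ does not depend on $R_1,R_2$. We take $R_2>C_2R_1/\gamma$. For large $g$, the upper right derivative then satisfies
\begin{equation}\label{decay}
D^+\|\eh\|\le-\gamma\|\eh\|\qquad\text{whenever } |\delta|_\infty\le\|\eh\|\le1 .
\end{equation}

Let $[0,t_*)$ be the largest subinterval of $[0,g^2T)$ starting at $0$ on which $|\delta|_\infty<\vartheta$. For large $g$, the first line of Eq.~\eqref{errors} and Eq.~\eqref{decay} show that $\mathbf X\in\intr\mathcal B$ and $\|\eh\|<\vartheta$ for $0<t<t_*$. We work on this interval.

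\emph{Step 3: slaving.}
Define $p_j,\psi_j,K_j$ by Eq.~\eqref{densities} along $\mathbf X(t)$, with $\psi_j(0)=0$. These functions and $\dot p_j$ are bounded. Put
\[
w_1=\hat x-G(p_1\delta+p_2\delta^2),\qquad w_2=\hat\phi-G(\psi_1\delta+\psi_2\delta^2).
\]
Since $LG=\Pi$, we have $\dot w_1=-gLw_1+O(\vartheta)$ and $\dot w_2=-qw_2+w_1+O(\vartheta/g)$. Hence
\begin{equation}\label{slaving}
w_1=O\big(\vartheta e^{-c_0gt}+\vartheta/g\big),\qquad w_2=O\big(\vartheta e^{-qt}+\vartheta/g\big).
\end{equation}

\emph{Step 4: charge balance.}
In the equation for $\hat x$ we substitute
\[
gL\hat x=g^2L\dot\delta,\qquad
\hat y=-\dot{\hat y}-2dx\hat x+O(\vartheta/g),\qquad
\phi\hat x+x\hat\phi=\tfrac{d}{dt}(\phi\hat\phi)+2q\phi\hat\phi .
\]
The last identity is exact because the flux equation is linear. The result is
\[
g^2L\dot\delta=\frac{d}{dt}\big(g\mathbf Q-\hat x-\hat y+\rho\phi\hat\phi\big)
-\big(3ax^2+2(d-b)x\big)\hat x+2\rho q\phi\hat\phi+O(\vartheta/g).
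\]
The only term of order $g$ on the right is a total derivative, which is why the time scale is $g^2$ rather than $g$. We integrate, apply $g^{-2}G$, and use Eqs.~\eqref{charge} and~\eqref{slaving}:
\begin{equation}\label{integral}
\delta(t)=\delta(0)+\frac1{g^2}\int_0^tG^2\big(K_1\delta+K_2\delta^2\big)\,dt'+O(\vartheta/g).
\end{equation}

\emph{Step 5: averaging.}
Fix $\eta'>0$. By uniform attraction, there is $T_1$ such that the average of $K_j$ over $[0,T_1]$, along any solution of $\mathbf F_v$ starting in $\mathcal B$, is within $\eta'$ of $\kappa_j(v)$. This is uniform for constant $v\in[0,\vartheta_0^2]$ and for initial values of $\psi_j$ in a bounded set.

During a window of length $T_1$, the network changes $\delta$ by $O(\vartheta T_1/g)$. So $\mathbf X$ stays within $o(1)$, as $g\to\infty$, of a solution of $\mathbf F_v$ with $v$ frozen. Summing over the windows, we may replace $K_j$ by $\kappa_j(v)$ in Eq.~\eqref{integral} with a total error $\vartheta\,(O(\eta')+o(1))$. Gronwall's inequality in the time $\tau=t/g^2$ gives
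\[
|\delta(t)-\delta^*(t/g^2)|_\infty\le\vartheta\,\big(O(\eta')+o(1)\big).
\]
Choose $\eta'$ and then $g_0$ so that the right side is at most $\eta\vartheta$. Then $|\delta|_\infty\le(1/2+\eta)\vartheta<\vartheta$ on $[0,t_*]$. Thus $t_*=g^2T$, and all the bounds hold up to and including this time.
\end{proof}

\subsection{Transverse stability of the synchronous rhythm}

Let $\Lambda(g)$ be the largest real part of a transverse Floquet exponent of the synchronous orbit $\mathbf X_1=\dots=\mathbf X_N\in\Gamma$.

\begin{theorem}[Sector criterion]\label{thm:sector}
For an unsaturated rhythm and a rooted graph,
\[
\lim_{g\to\infty}g^2\Lambda(g)=\max_{\lambda}\operatorname{Re}\big(\kappa_1/\lambda^2\big),
\]
where $\lambda$ runs over the nonzero eigenvalues of $L$. Suppose that $\kappa_1<0$. Then for all large $g$ the synchronous orbit is orbitally exponentially stable if every $|\arg\lambda|<\pi/4$, and unstable if some $|\arg\lambda|>\pi/4$.
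\end{theorem}

\begin{proof}
Along the synchronous orbit, the variational equation splits into that of $\Gamma$ and a transverse part in the variables $(\delta,\eh)$. Let $t_g$ be the largest multiple of the period not exceeding $g^2$. Let $\mathcal M_g$ be the transverse solution operator over $[0,t_g]$, written in blocks with respect to $(\delta,\eh)$.

We apply Theorem~\ref{thm:memory} with $T=1$, $\mathbf X(0)\in\Gamma$ and initial errors proportional to $\vartheta$. Since $g_0$ does not depend on $\vartheta$, we may divide by $\vartheta$ and let $\vartheta\to0$. It follows that $\mathcal M_g$ is bounded and that its first block row tends to $(\exp(\kappa_1G^2),\,0)$ as $g\to\infty$. If $\delta(0)=0$, then $|\delta|_\infty\le\eta\vartheta$ throughout, and Eq.~\eqref{decay} gives $\|\eh(t_g)\|\le\vartheta\max\{\eta,e^{-\gamma t_g}\}$. So the lower right block tends to $0$.

Every limit point of $\mathcal M_g$ is thus block triangular, with diagonal blocks $\exp(\kappa_1G^2)|_E$ and $0$. Continuity of the spectral radius gives the limit. The stability statements follow by linearization about a periodic orbit.
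\end{proof}

For the pair of~\cite{BY}, the theorem gives $\Lambda(g)=(\kappa_1/4+o(1))g^{-2}$. If $\kappa_1<0$, every connected undirected graph is in the stable case. The directed ring has the eigenvalue $1-e^{2\pi i/N}$, whose argument has modulus $\pi/2-\pi/N$. It is therefore in the unstable case for all $N\ge5$.

\begin{remark}
On a connected undirected graph, solutions of Eq.~\eqref{memory} satisfy
\[
\frac{d}{d\tau}\,\frac12|L\delta|_2^2=\sum_i\delta_i^2\big(\kappa_1(v)+\kappa_2(v)\delta_i\big).
\]
If $\kappa_1<0$, the right side is negative for small $|\delta|_\infty\neq0$, with a smallness bound that does not depend on the graph. The construction below therefore has to use directed links.
\end{remark}

\section{Universality of the memory dynamics: A constructive approach}\label{sec:univ}

\subsection{Emulation of a prescribed flow}

A \emph{target} is a smooth vector field on $\R^n$, with flow $\Phi$, together with a nonempty compact set $\mathcal K$ such that $\Phi^1(\mathcal K)\subset\intr\mathcal K$. Any smooth field on a closed ball is part of a target: extend it so that it points inward on a larger sphere. Multiplying the field by a constant makes the unit time represent any desired horizon.

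\begin{definition}[Emulation]\label{def:emul}
A system with flow $\Psi$ \emph{emulates} the target to accuracy $\varepsilon$, with data $(U,T,\Theta)$, if $U$ is compact, $T>0$, the readout $\Theta$ is a continuous map into $\R^n$, and:
\begin{enumerate}
\item[(E1)] solutions starting in $U$ exist on $[0,T]$, and $\Psi^T(U)\subset\intr U$;
\item[(E2)] $\Theta(U)=\mathcal K$, and $\Theta$ has a continuous right inverse $\mathcal K\to U$;
\item[(E3)] $|\Theta(\Psi^{\tau T}\pp)-\Phi^\tau(\Theta\pp)|<\varepsilon$ for all $\pp\in U$ and $0\le\tau\le1$.
\end{enumerate}
\end{definition}

By (E1), $U$ has interior points, and (E3) applies again after each time step $T$. The readout of every solution starting in $U$ is thus an $\varepsilon$-pseudo-orbit of the target for all positive time.

\begin{theorem}[Universality at arbitrarily strong coupling]\label{thm:main}
Fix a neuron satisfying {\rm(H)}. For every target and every $\varepsilon>0$ there are an unweighted, strongly connected directed graph, constants $T,C,g_0$, and a map $\Theta$ whose components are quadratic forms in the differences $u_i-u_j$, with the following property.

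For every $g\ge g_0$, the network emulates the target to accuracy $\varepsilon$ with data $(U_g,g^2T,\Theta)$, for some set $U_g$. Every solution starting in $U_g$ satisfies, for all $t\ge0$ and all $i,j$,
\[
|u_i|<1,\qquad |x_i-x_j|+|y_i-y_j|+|z_i-z_j|+|\phi_i-\phi_j|\le C/g .
\]
\end{theorem}

The proof passes the emulation through a chain of systems, by means of the following lemma. The target and $\varepsilon$ stay fixed.

\begin{lemma}[Lifting]\label{lem:lift}
Let $\Psi$ emulate the target with data $(U,T,\Theta)$. Consider systems in variables $(\pp,\rr)$, indexed by $\nu\to0$, together with nonempty compact sets $D_\nu$ and times $T_\nu$. Suppose that solutions starting in $U\times D_\nu$ exist on $[0,T_\nu]$, that $\rr(T_\nu)\in\intr D_\nu$, and that
\[
\pp(\tau T_\nu)-\Psi^{\tau T}\pp(0)\to0
\]
uniformly in $\tau\in[0,1]$ and in the initial state. Then for small $\nu$ these systems emulate the target with data $(U\times D_\nu,T_\nu,\Theta(\pp))$.

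If $\pp$ is a complex vector and $U,\Theta$ are invariant under multiplication by unimodular numbers, it suffices that the convergence hold after multiplying $\pp(\tau T_\nu)$ by such a number.
\end{lemma}

\begin{proof}
By compactness, $\Psi^T(U)$ has positive distance from the complement of $\intr U$, and (E3) holds with a positive margin. Since $\Theta$ is uniformly continuous on compact sets, (E1) and (E3) survive a small uniform error in $\pp$. In the invariant case, a unimodular factor affects neither condition. For (E2), fix any $\rr\in D_\nu$.
\end{proof}

With no variable $\rr$, the lemma says that emulation persists under small perturbations. We also use Tikhonov's theorem~\cite[Theorem~11.1]{Khalil} in the following form. Consider a smooth system $\dot\pp=A(\pp,\rr)$, $\nu\dot\rr=B(\pp,\rr)+O(\nu)$. Suppose that $\rr=0$ is an exponentially stable equilibrium of $\rr'=B(\pp,\rr)$ that attracts a compact neighborhood $D$ of $0$, locally uniformly in $\pp$. Then $\pp$ converges on $[0,T]$ to the solution of $\dot\pp=A(\pp,0)$, provided that this solution exists there, and $\rr(T)\to0$. The convergence is uniform on $U\times D$ for compact $U$. So the lemma applies with $D_\nu=D$ and $T_\nu=T$.

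\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each step has its own small parameter $\nu$, which is fixed before the next step begins. We decrease the number $\vartheta_0$ of Theorem~\ref{thm:memory} so that
\begin{equation}\label{damping}
\kappa_1(v)+2|\kappa_2(v)|\vartheta_0\le\kappa_1/2<0\qquad\text{for }0\le v\le\vartheta_0^2 .
\end{equation}

\emph{Step 1: a quadratic system.}
The target emulates itself with data $(\mathcal K,1,\mathrm{id})$. By the Weierstrass theorem and Lemma~\ref{lem:lift}, some polynomial system in $\chi\in\R^n$ emulates it too. For each multi-index $\alpha$, from order two up to the degree of this system, pick $j$ with $\alpha_j>0$. Let $\alpha'$ be $\alpha$ with its $j$th entry lowered by one, and introduce a variable $\eta_\alpha$ with
\[
\nu\dot\eta_\alpha=\chi_j\eta_{\alpha'}-\eta_\alpha .
\]
Here $\eta_{\alpha'}$ means $\chi^{\alpha'}$ when $\alpha'$ has order one. In the equation for $\chi$, replace each $\chi^\alpha$ by $\eta_\alpha$. The fast system for $\rr=(\eta_\alpha-\chi^\alpha)_\alpha$ is linear and triangular with diagonal $-1$. By Tikhonov's theorem and the lemma, a system of degree at most two emulates the target, with a linear readout. We rename it $\dot\chi_j=P_j(\chi)$, $1\le j\le n_1$.

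\emph{Step 2: a cubic system with rotational symmetry.}
Take complex variables $w_0,\dots,w_{n_1}$. Form $\tilde P_j(w)$ from $P_j$ by replacing the monomials $1$, $\chi_l$, $\chi_l\chi_{l'}$ by $w_0$, $w_l$, $w_lw_{l'}\bar w_0$. Consider
\begin{equation}\label{cubic}
\nu\dot w_0=(1-|w_0|^2)w_0,\qquad \nu\dot w_j=w_0^2\bar w_j-w_j+\nu\tilde P_j(w).
\end{equation}
Writing $w_j\bar w_0=\chi_j+i\eta_j$, we find
\[
\dot\chi_j=\operatorname{Re}(\tilde P_j\bar w_0),\qquad
\nu\dot\eta_j=-2|w_0|^2\eta_j+\nu\operatorname{Im}(\tilde P_j\bar w_0).
\]
The argument of $w_0$ is constant and does not enter these equations. The fast variables $(\eta,|w_0|)$ relax to $(0,1)$, where $\tilde P_j\bar w_0=P_j(\chi)$. We apply the lemma with $\rr=(\eta,w_0)$ and $D=\{|\eta|\le1,\ 1/2\le|w_0|\le3/2\}$. Thus Eq.~\eqref{cubic} emulates the target. The set $U$ and the readout are invariant under multiplication of $w$ by unimodular numbers, and the readout consists of quadratic forms. The later steps only compose it with linear maps.

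\emph{Step 3: linearly coupled Stuart--Landau equations.}
Let $\beta\ne0$ be any complex number. We show that for some complex matrix $\mathsf C$ the system
\begin{equation}\label{SL}
\dot\zeta=\mathsf C\zeta+\beta|\zeta|^2\zeta,
\end{equation}
with componentwise nonlinearity, emulates the target with the same invariance.

Write Eq.~\eqref{cubic} as $\dot w=\mathsf Aw+\mathcal C(w)$, where $\mathcal C$ is a combination of monomials $w_jw_l\bar w_{l'}$. For $\ell=\sum_jt_jw_j$, the expression $|\ell|^2\ell$ is a polynomial in $t,\bar t$. Its coefficients are nonzero multiples of all these monomials, and the coefficients of a polynomial are linear combinations of its values. Hence there are matrices $\mathsf P_0,\mathsf R_0$ with $\mathcal C(w)=\beta\mathsf R_0(|\mathsf P_0w|^2\mathsf P_0w)$. Put $\mathsf B=(\Id-\mathsf R_0\mathsf P_0)/6$ and
\[
\mathsf P=\begin{pmatrix}\mathsf P_0\\ \Id\\ 2\,\Id\end{pmatrix},\qquad
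\mathsf R=\begin{pmatrix}\mathsf R_0&8\mathsf B&-\mathsf B\end{pmatrix}.
\]
The added cubic terms cancel, so $\mathcal C(w)=\beta\mathsf R(|\mathsf Pw|^2\mathsf Pw)$, and now $\mathsf{RP}=\Id$.

Set $\mathsf C=\mathsf{PAR}-\nu^{-1}(\Id-\mathsf{PR})$ and write $\zeta=\mathsf Pw+\rr$ with $\rr\in\ker\mathsf R$. Equation~\eqref{SL} becomes
\[
\dot w=\mathsf Aw+\beta\mathsf R(|\zeta|^2\zeta),\qquad \nu\dot\rr=-\rr+O(\nu).
\]
Tikhonov's theorem and the lemma apply, with $D$ the Euclidean unit ball of $\ker\mathsf R$.

\emph{Step 4: the memory equation of a weighted graph.}
Put $\theta=e^{i\pi/4}$ and $\lambda_p=\sqrt2-\theta^p$ for $p\in\Z_8$. Then
\begin{equation}\label{ring}
\lambda_1^2=-i,\qquad
\operatorname{Re}\lambda_p^2=\big(\sqrt2\cos(p\pi/4)-1\big)^2>0\quad\text{for }p\ne\pm1 .
\end{equation}
Define
\[
\alpha=\frac1{1-2i\lambda_2^2}=\frac1{1-4\sqrt2-2i},\qquad \beta=2i(2+\alpha)\ne0,
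\]
and take the matrix $\mathsf C$ of Step 3 for this $\beta$.

The graph consists of a root, which receives no input, and a ring of eight vertices $(j,l)$, $l\in\Z_8$, for each component $\zeta_j$. The vector $\pi$ is concentrated at the root, so $\delta$ vanishes there and $v=0$. On $E$ we have $G=\mathsf M^{-1}$, where $\mathsf M$ is $L$ without the row and column of the root. After putting $\sigma=-(\kappa_2/\kappa_1)\delta$ and multiplying time by $|\kappa_1|$, Eq.~\eqref{memory} reads
\begin{equation}\label{normalized}
\sigma'=\mathsf M^{-2}(\sigma^2-\sigma).
\end{equation}
With the cyclic shift $(\mathsf S\sigma)_l=\sigma_{l+1}$ and entrywise nonnegative matrices $\mathsf A_l$, we choose
\[
\mathsf M=\mathsf M_0-\nu\sum_{l=0}^7\mathsf A_l\otimes\mathsf S^l,\qquad
\mathsf M_0=\Id\otimes(\sqrt2\,\Id-\mathsf S).
\]
The off-diagonal entries of $\mathsf M$ are nonpositive. For small $\nu$ its row sums are positive, and they serve as the weights of the links from the root. So $\mathsf M$ does come from a rooted graph.

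The Fourier mode $p$, formed by the vectors $(\zeta_j\theta^{pl})_{j,l}$, is invariant under $\mathsf M$, and $\mathsf M_0$ acts on it as $\lambda_p$. On mode $1$,
\[
-\mathsf M^{-2}=-i\,\Id-2\nu\lambda_1^{-3}\sum_l\theta^l\mathsf A_l+O(\nu^2).
\]
Every complex number is a nonnegative combination of the powers of $\theta$. We can therefore choose the $\mathsf A_l$ so that the term of order $\nu$ equals $\nu\mathsf C$.

We now introduce global coordinates $(\zeta,\rr)$ by
\[
\sigma_{j,l}=2\sqrt\nu\,\operatorname{Re}(\zeta_j\theta^l)
+\nu\Big(2|\zeta_j|^2+2\operatorname{Re}(\alpha\zeta_j^2\theta^{2l})+\rr_{j,l}\Big),
\]
where $\rr$ is real and has no component in the modes $\pm1$. Note that $\zeta$ is a linear function of $\sigma$. The leading part of $\sigma^2$ is $\nu\big(2|\zeta_j|^2+2\operatorname{Re}(\zeta_j^2\theta^{2l})\big)$, which lies in the modes $0,\pm2$. For bounded $(\zeta,\rr)$, the coefficient of $\sigma^2$ in mode $1$ is
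\[
2\nu^{3/2}\big((2+\alpha)|\zeta|^2\zeta+O(|\rr|)\big)+O(\nu^2).
\]
Substitution into Eq.~\eqref{normalized} gives
\begin{equation}\label{amplitude}
\begin{aligned}
\zeta'&=-i\zeta+\nu\big(\mathsf C\zeta+\beta|\zeta|^2\zeta+O(|\rr|)+O(\sqrt\nu)\big),\\
\rr'&=-\mathsf M_0^{-2}\rr+O(\sqrt\nu).
\end{aligned}
\end{equation}
In the second line, the forcing in mode $0$ cancels because $(|\zeta|^2)'=O(\nu)$. The forcing in mode $2$ has the coefficient $(1-\alpha)\lambda_2^{-2}+2i\alpha$, which is zero by the choice of $\alpha$.

By Eq.~\eqref{ring}, $-\mathsf M_0^{-2}$ is Hurwitz on the modes $p\neq\pm1$. If $|\rr(0)|\le1$, then $\rr(\tau)=O(e^{-c_1\tau}+\sqrt\nu)$ for some $c_1>0$, as long as $\zeta$ stays bounded. By Gronwall's inequality, for $\tau\le T/\nu$ the vector $e^{i\tau}\zeta(\tau)$ is within $O(\sqrt\nu)$ of the solution of Eq.~\eqref{SL} at time $\nu\tau$. In particular $\zeta$ does stay bounded. The invariant form of the lemma shows that the memory equation of this graph emulates the target. Solutions starting in its set $U$ have $\delta=O(\sqrt\nu)$, and we take $\nu$ so small that $|\delta|_\infty\le\vartheta_0/8$.

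\emph{Step 5: positive weights.}
Add a small number to all the weights $\xi_{ij}$, $i\ne j$, including those into the root. Identify $E$ with the fixed space $\R^N/\R\one$. Since the zero eigenvalue of $L$ is simple, $\pi$ and $G$ depend continuously on the weights, and so does Eq.~\eqref{memory}. The emulation persists, now with $|\delta|_\infty\le\vartheta_0/6$. Multiplying all weights by a constant only rescales time, so we may assume $0<\xi_{ij}<1$ for $i\ne j$.

\emph{Step 6: removing the weights.}
For each large integer $n_2$ and each $i\ne j$, choose a set $S_{ij}\subset\Z_{n_2}$ containing $0$ and $1$, such that as $n_2\to\infty$
\[
\frac{|S_{ij}|}{n_2}\to\xi_{ij},\qquad
\max_{p\in\Z_{n_2}\setminus\{0\}}\frac1{n_2}\Big|\sum_{l\in S_{ij}}\exp\big(2\pi\sqrt{-1}\,pl/n_2\big)\Big|\to0 .
\]
Such sets exist. Include each residue independently with probability $\xi_{ij}$, apply Hoeffding's inequality and a union bound over $p$, and then add $0$ and $1$.

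Replace vertex $i$ by the cluster $\{i\}\times\Z_{n_2}$, and put a link of weight one from $(j,l+l')$ to $(i,l)$ whenever $l'\in S_{ij}$. This graph is strongly connected, because $0,1\in S_{ij}$. We divide its Laplacian by $n_2$, which again only rescales time in Eq.~\eqref{memory}.

Write $\delta=\delta^\parallel+\delta^\perp$, where $\delta^\parallel$ is constant on each cluster and $\delta^\perp$ has zero sum on each cluster. The Laplacian preserves both subspaces, and $\pi$ is constant on clusters. On the first subspace it acts as the Laplacian with weights $|S_{ij}|/n_2$. On the second it is $\Delta+o(1)$ in the Euclidean operator norm, where $\Delta$ multiplies cluster $i$ by $\sum_{j\ne i}\xi_{ij}>0$. Hence
\[
\frac{d\delta^\perp}{d\tau}=\big(\Delta^{-2}+o(1)\big)
\Big[\big(\kappa_1(v)+2\kappa_2(v)\delta^\parallel\big)\delta^\perp
+\kappa_2(v)\big((\delta^\perp)^2\big)^\perp\Big].
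\]
We have $|(\delta^\perp)^2|_2\le|\delta^\perp|_2^2$. By Eq.~\eqref{damping}, there is thus a radius $r_0\le\vartheta_0/4$, independent of $n_2$, such that for large $n_2$ the norm $|\delta^\perp|_2$ strictly decreases whenever $0<|\delta^\perp|_2\le r_0$ and $|\delta^\parallel|_\infty\le\vartheta_0/4$.

In this ball, $\delta^\perp$ contributes only $O(1/n_2)$ to $v$ and to the cluster means of $\delta^2$. So $\delta^\parallel$ converges uniformly to the solution of the equation of Step 5. The lemma applies with $\rr=\delta^\perp$ and $D=\{|\delta^\perp|_2\le r_0\}$. We fix $n_2$. The memory equation of an unweighted, strongly connected graph now emulates the target, with some data $(U,T,\Theta)$, and its solutions starting in $U$ satisfy $|\delta|_\infty\le\vartheta_0/2$.

\emph{Step 7: the neurons.}
We apply Theorem~\ref{thm:memory} to this graph with $\vartheta=\vartheta_0$. It supplies the hypotheses of the lemma for
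\[
\nu=1/g,\qquad \pp=\delta,\qquad \rr=(\mathbf X,\eh),\qquad
D=\mathcal B\times\{\|\eh\|\le\vartheta_0\},\qquad T_\nu=g^2T .
\]
So the network emulates the target for all large $g$, with $U_g=U\times D$ in these coordinates. By (E1), Theorem~\ref{thm:memory} applies on each successive interval of length $g^2T$. Therefore $|u_i|<1$ and $\|\eh\|\le\vartheta_0$ for all $t\ge0$, which gives the bound $C/g$. Finally, $\Theta$ consists of quadratic forms in $\delta$, and $\delta_i=\sum_j\pi_j(u_i-u_j)$.
\end{proof}

\subsection{Multistability and chaos}

Although emulation is approximate, it has exact consequences for the network.

\begin{corollary}\label{cor:chaos}
Assume {\rm(H)}. Each of the following occurs on some fixed unweighted, strongly connected directed graph for all large $g$, with voltage differences $O(1/g)$.
\begin{enumerate}
\item[(a)] The network has at least any prescribed number of disjoint attracting sets, all disjoint from the synchronization manifold.
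\item[(b)] The network has an attracting set of positive topological entropy.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $\mathcal P$ be the time-$g^2T$ map of the network on $U_g$.

(a) Take $\dot\chi=-\sin2\pi\chi$ and $\varepsilon=1/8$, and let $\mathcal K$ be the union of the intervals $\mathcal K_j=[j-1/4,j+1/4]$, $1\le j\le n$. By (E1)--(E3), $\mathcal P$ maps each set $U_g\cap\Theta^{-1}(\mathcal K_j)$ into its own interior. Along solutions starting in this set, $\Theta$ stays within $3/8$ of $j$. On the synchronization manifold $\Theta=0$.

(b) We count orbits in a universal cover, as in~\cite{Man}. Let $\Sigma$ be the suspension of the toral automorphism with matrix $\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$, whose eigenvalues are $e^{\pm\lambda}$ with $\lambda>0$. Its universal cover is $\R^3$ with the metric
\[
d\theta^2+e^{2\lambda\theta}d\alpha^2+e^{-2\lambda\theta}d\beta^2,
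\]
and the suspension flow is translation in $\theta$. Choose $\varrho\in(0,1)$ so that the covering map preserves distances that are at most $(e^\lambda+1)\varrho$.

Embed $\Sigma$ in some $\R^n$ and let $\mathcal K$ be a closed tubular neighborhood. Extend the flow so that it commutes with the projection $\mathcal K\to\Sigma$ and contracts the fibers. Apply Theorem~\ref{thm:main} to this target, and let $\Xi:U_g\to\Sigma$ be $\Theta$ followed by the projection. Then $\Xi(\mathcal P\pp)$ is within $\varepsilon'$ of the time-one image of $\Xi(\pp)$, where $\varepsilon'\le\varrho/2$ can be made as small as we wish.

By (E2), there is a path $\pp(\tau)$ in $U_g$, $0\le\tau\le1$, whose image under $\Xi$ lifts to $\gamma_0(\tau)=(0,\tau,0)$. Lift $\Xi(\mathcal P^j\pp(\tau))$ successively to continuous paths $\gamma_j=(\theta_j,\alpha_j,\beta_j)$, with $\gamma_{j+1}(\tau)$ within $\varepsilon'$ of $\gamma_j(\tau)+(1,0,0)$. Then
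\[
\theta_j\ge j/2,\qquad |\alpha_{j+1}-\alpha_j|\le\varepsilon'e^{-\lambda j/2}.
\]
For small $\varepsilon'$, every function $\alpha_j$ therefore takes all values in $[1/4,3/4]$. Two points of $\gamma_j$ at distance at most $1$ differ in $\alpha$ by at most $e^{\lambda(1-j/2)}$. So there are at least $c_2e^{\lambda j/2}$ parameters, all in one interval of length $\varrho$, whose points on $\gamma_j$ are pairwise more than $1$ apart. Here $c_2>0$ does not depend on $j$.

For two of these parameters, the distance in the cover is initially at most $\varrho$. At the first step at which it exceeds $\varrho$, it is at most $e^\lambda\varrho+2\varepsilon'\le(e^\lambda+1)\varrho$. At that step the distance in $\Sigma$ also exceeds $\varrho$. Since $\Xi$ is uniformly continuous, the corresponding orbits of $\mathcal P$ separate by a fixed amount within $j$ steps. Hence $\mathcal P$ has topological entropy at least $\lambda/2$ on $U_g$, and therefore on the attracting set $\bigcap_j\mathcal P^j(U_g)$.
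\end{proof}

\section{Summary and conclusions}\label{sec:concl}

We have described the residual synchronization error of strongly coupled 5D HR neurons at $m=1/2$, near a rhythm that does not saturate the memristor. There are three findings.

\smallskip
\noindent\textit{(i) A closed equation for the memory.}
The errors in voltage, recovery, adaptation and flux are of order $1/g$. Because the memristive current is the derivative of a charge, the memristor errors drift only on the time scale $g^2$. They follow Eq.~\eqref{memory}, whose nonlinearity comes from the quadratic memductance $k(h+fu^2)$.

\smallskip
\noindent\textit{(ii) A sector criterion.}
When $\kappa_1<0$, strong coupling stabilizes the synchronous rhythm if the nonzero Laplacian eigenvalues lie in the sector $|\arg\lambda|<\pi/4$. It destabilizes the rhythm if one of them lies outside the closed sector.

\smallskip
\noindent\textit{(iii) Universality.}
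Under (H), the choice of an unweighted directed graph is enough to make the memristors emulate any target, for all large $g$ at once. Agreement of the voltages to any prescribed precision is thus compatible with chaos, or with many attractors, in the memory.

\smallskip
These results have limits. They are local, and the graphs are large, with no useful bound on their size. Emulation produces pseudo-orbits rather than a conjugacy. Hypothesis (H) is verified for large $d$ and $I$, and we make no claim about the chaotic attractor reported in~\cite{BY} at the standard values. Extending the memory equation to unsaturated chaotic rhythms, and to rhythms that graze the switching levels $u=\pm1$, remains open.

\end{document}
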